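\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bv}{\bm v}
\newcommand{\bu}{\bm u}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cAb}{\overline{\mathcal A}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\alg}{\mathsf A}
\newcommand{\qh}{\hat q}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Denoising down the Parisi tree:\\ Approximate recovery of Sherrington--Kirkpatrick ground states from a weak hint}
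\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative diffusion needs a denoiser. For a glassy Gibbs measure, computing it is expected to be hard, since the noisy sample points to one pure state that must then be located in a rugged landscape. We show that this expectation fails for the zero-field Sherrington--Kirkpatrick model. Let $\bx$ be a ground state, or any configuration whose energy per spin is close enough to optimal. Suppose we see a copy of $\bx$ in which each spin is independently correct with probability $51\%$, or any other fixed probability above one half. We prove that, with high probability, this hint and the couplings suffice to recover all but $\varepsilon N$ spins of $\bx$, using a number of matrix--vector products that does not depend on $N$. At every inverse temperature $\beta>1$ and every fixed precision $\kappa>0$ of a Gaussian noise, the same method computes the Bayes-optimal denoiser, hence the exact score, to any fixed accuracy per coordinate. It uses no training samples, stored states or preprocessing. The algorithm descends the Parisi tree: at each level the TAP iteration contracts at second order in all directions but one, and the hint controls that direction. The proof uses the recent theorems that the Parisi measure has no gap. We do not quantify the number of products, and we do not cover the speciation window $\kappa=O(1/N)$.
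\end{abstract}

\tableofcontents

\section{Introduction}

A diffusion model generates data by solving a sequence of denoising problems at increasing precision $\kappa$. When the data are multimodal, a trajectory commits to one mode at the \emph{speciation} time of Biroli, Bonnaire, de Bortoli and M\'ezard~\cite{BBBM}. Garnier-Brun, Biroli, M\'ezard and Bouchaud~\cite{GBMB} (GBMB) recently studied this commitment for a Gibbs measure with full replica-symmetry breaking (fRSB). In their picture, the whole tree of pure states is resolved in a window $\kappa=O(1/N)$. At any fixed $\kappa>0$ the posterior then lives in one state and is replica symmetric.

GBMB work with the exact score and set aside its computation, which they expect to be hard at least in some regimes. There are good reasons for this. They find that pinning around a point \emph{independent} of the disorder leaves the landscape glassy up to a finite $\kappa$. An algorithm that has not yet found the right state seems to face just this landscape. Moreover, disorder chaos prevents stable algorithms from sampling in the glass phase~\cite{AMS22}. The noisy point thus identifies a state, but it is unclear whether any efficient procedure can find it.

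We answer this question for the Sherrington--Kirkpatrick (SK) model, the standard example of fRSB. The state can be found in $O(N^2)$ operations for every fixed $\kappa>0$, however small. This remains true at zero temperature, where it becomes a statement about optimisation: any fixed advantage over random guessing, with independent errors, can be amplified to almost complete knowledge of the ground state.

Earlier denoisers for the SK model concern the replica-symmetric phase. For $\beta<1$ the model is contiguous to a spiked matrix model, and approximate message passing (AMP) computes the posterior mean. This is the basis of the sampler of El Alaoui, Montanari and Sellke~\cite{AMS22,Celentano}. Mei and Wu~\cite{MeiWu} represent the score by a residual network for $\beta<1/4$. Sampling in total variation has now reached all $\beta<1$~\cite{LSS,DHMR}, and Li~\cite{Li} studies the replica-symmetric regime in a field. In other mean-field models, first-order transitions along the noising path are predicted to make denoising hard, even above the glass temperature~\cite{Ghio}.

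Inside the glass phase, the algorithms of Subag~\cite{Subag}, Montanari~\cite{Montanari} and their successors~\cite{AMS21,Herman} find \emph{some} configuration of nearly optimal energy when there is no overlap gap. They do not find a prescribed one, and near-optimal configurations can be nearly orthogonal. Noisy hints have also been studied for worst-case Max-Cut~\cite{CDGLP,GMM}. There the goal is the value of the cut, and errors are measured against the total edge weight. In the SK model this weight is of order $N^{3/2}$, while energies are of order $N$.

Our proof borrows several tools. From~\cite{Montanari,AMS21} we take incremental AMP, and from~\cite{Bolthausen,BM} Gaussian conditioning. Optimality is certified by the area argument of~\cite{DAM}. The absence of a gap in the Parisi measure is a theorem of Lopatto~\cite{Lopatto} at positive temperature and of H.-B.~Chen~\cite{Chen} at zero temperature (see also~\cite{OpenAI}). The main new step is the contraction argument of Sec.~\ref{sec:descent}.

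\subsection*{The results in a nutshell}
\addcontentsline{toc}{section}{The results in a nutshell}

Let $J$ be an $N\times N$ GOE matrix with off-diagonal variance $1/N$. For $\bx\in\{\pm1\}^N$ put
\[
H(\bx)=\tfrac12\,\bx\cdot J\bx,\qquad P_0(\bx)=\e^{\beta H(\bx)}/\mathcal Z .
\]
We write $\|\bv\|_N^2=|\bv|^2/N$. A \emph{hint} on $\bx$ is the vector with entries $y_i=x_i\zeta_i$. The $\zeta_i$ are i.i.d.\ with mean one and independent of $(J,\bx)$. Their law does not depend on $N$ and is either Gaussian or bounded. Gaussian $\zeta$ of variance $1/\kappa$ gives the diffusion channel $\by=\bx+\bm z/\sqrt\kappa$. Two-valued $\zeta$ gives, up to scale, independent spin flips.

Our algorithms are \emph{programs}, by which we mean finite recursions
\begin{equation}\label{eq:program}
\bv^0=\by,\qquad \bv^t=f_t\Big(J\sum_{s<t}a_{ts}\bv^s+\sum_{s<t}b_{ts}\bv^s\Big),\qquad \alg(J,\by)=\sum_{t\le L}c_t\bv^t .
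\end{equation}
The functions $f_t$ are odd, smooth and Lipschitz, and act entrywise. The length $L$, the functions and the coefficients depend on neither $N$ nor $J$. A program therefore costs $O(N^2)$ operations.

\begin{theorem}[Ground states from a weak hint]\label{thm:gs}
Fix the law of $\zeta$ and $\varepsilon>0$. There are a program $\alg$ and constants $\delta,c>0$ such that, for large $N$, the following holds with probability at least $1-\e^{-cN}$ over $J$. For every $\bx$ with $H(\bx)\ge\max H-\delta N$,
\[
\mathbb P_{\zeta}\big(\operatorname{sign}\alg(J,\by)\text{ differs from }\bx\text{ in more than }\varepsilon N\text{ entries}\big)\le\e^{-cN}.
\]
\end{theorem}

\begin{theorem}[The score in the glass phase]\label{thm:score}
Fix $1<\beta<\infty$, $\kappa>0$ and $\varepsilon>0$. Let $\bx\sim P_0$, $\by=\bx+\bm z/\sqrt\kappa$ and $\hat\bx=\E[\bx\mid J,\by]$. There is a program $\alg$ such that
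\[
\limsup_{N\to\infty}\E\|\alg(J,\by)-\hat\bx\|_N^2\le\varepsilon .
\]
\end{theorem}

\begin{corollary}[Generation from the couplings alone]\label{cor:kl}
Fix $1<\beta<\infty$ and $\varepsilon>0$. There is a discretised reverse diffusion that takes only $J$ as input, runs in $O(N^2)$ operations, and has an output law $P_{\rm alg}$ with $\limsup_N N^{-1}\E\,\KL(P_0\,\|\,P_{\rm alg})\le\varepsilon$.
\end{corollary}

The proof has four stages.
\begin{itemize}
\item \emph{One site} (Sec.~\ref{sec:site}). For suitably planted couplings, programs are described by scalar random variables. A branch of the Parisi tree is described by a martingale $(m_s)$.
\item \emph{Descent} (Sec.~\ref{sec:descent}). Programs that approximate the branch up to some level can be extended to approximate it further. Hence they reach the pure state.
\item \emph{Within the state} (Sec.~\ref{sec:within}). Ordinary Bayesian AMP takes over.
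\item \emph{Transfer} (Sec.~\ref{sec:transfer}). Given a Gibbs sample, the couplings are strongly log-concave. A transport inequality then shows that the planted couplings are close to the true ones.
\end{itemize}

\section{Setting}\label{sec:setting}

\subsection{Denoising and programs}

For the Gaussian channel, the score is $\kappa(\hat\bx-\by)$ by Tweedie's identity. Let $\Delta_N(\kappa)=\E\|\bx-\hat\bx\|_N^2$. For any joint law of $(J,\bx)$ with $\bx$ uniform, the I-MMSE relation~\cite{GSV} expresses the conditional entropy as
\begin{equation}\label{eq:immse}
\Ent(\bx\mid J)=\frac N2\int_0^\infty\Delta_N(\kappa)\,\dd\kappa .
\end{equation}
The function $\Delta_N$ is nonincreasing. It is bounded by the error for a single uniform sign, which is integrable in $\kappa$.

Three properties of a program follow by induction from~\eqref{eq:program}. First, $\alg(SJS,S\by)=S\alg(J,\by)$ for every diagonal sign matrix $S$. Second, $\|\alg\|_N\le C(1+\|J\|_{\rm op})^L\|\by\|_N$, which supplies uniform integrability wherever we need it. Third, when all of $\|J\|_{\rm op},\|J'\|_{\rm op},\|\by\|_N,\|\by'\|_N$ are at most $R$,
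\begin{equation}\label{eq:stable}
\|\alg(J,\by)-\alg(J',\by')\|_N\le C_{\alg,R}\big(\|J-J'\|_{\rm op}+\|\by-\by'\|_N\big).
\end{equation}

\subsection{The data: the SK model and its Parisi tree}

Fix $\beta\in(1,\infty]$. For a nondecreasing, right-continuous, integrable $\gamma:[0,1)\to[0,\beta]$, let $\Phi$ solve
\[
\partial_s\Phi+\tfrac12\big(\Phi''+\gamma(s)\Phi'^2\big)=0,\qquad \Phi(1,h)=\beta^{-1}\log2\cosh\beta h ,
\]
with $\Phi(1,h)=|h|$ if $\beta=\infty$. Primes are derivatives in $h$. From now on $\gamma$ is the minimiser of $\Phi(0,0)-\frac12\int_0^1s\gamma(s)\dd s$. Let $B$ be a Brownian motion with filtration $(\cF_s)$, and set
\[
\dd X_s=\gamma(s)m_s\,\dd s+\dd B_s,\quad X_0=0,\qquad m_s=\Phi'(s,X_s),\qquad \sigma_s=\Phi''(s,X_s).
\]
We use the following known results.
\begin{itemize}
\item[(P1)] \emph{Parisi formula}~\cite{Talagrand,AC17,Panchenko}. For $\beta<\infty$ the minimum is $F_\beta/\beta$, where $F_\beta=\lim N^{-1}\E\log\mathcal Z$. This limit is differentiable in $\beta$, with derivative $E_\beta:=\int_0^1s\gamma(s)\dd s$. For $\beta=\infty$ the minimum is $\lim N^{-1}\E\max H$.
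\item[(P2)] \emph{Regularity} (\cite{AC15}, \cite[Lemma 3.1]{Lopatto2}, \cite[Lemmas 3.1, 3.3, 3.4]{Chen}). For $s<1$, $\Phi(s,\cdot)$ is even, $|\Phi'|\le1$, $\Phi''>0$, and $\Phi'''\le0$ for $h\ge0$. All $h$-derivatives are bounded and continuous on $[0,s]\times\mathbb R$. By It\^o's formula,
\[
\dd m_s=\sigma_s\,\dd B_s,\qquad \dd\sigma_s=-\gamma(s)\sigma_s^2\,\dd s+\Phi'''(s,X_s)\,\dd B_s .
\]
\item[(P3)] \emph{No gap} (\cite[Theorem 1.1, Lemma 2.6]{Lopatto}, \cite[Theorem 1.3, Proposition 3.2]{Chen}). There is $q>0$, with $q<1$ if $\beta<\infty$ and $q=1$ if $\beta=\infty$, such that $\gamma$ is continuous and strictly increasing on $[0,q)$, $\gamma(0)=0$, and $\gamma=\beta$ on $[q,1)$. Moreover $\E m_s^2=s$ for $s<q$.
\end{itemize}

One may think of $m_s$ as a coordinate of the ancestor, at overlap $s$, of a Gibbs sample. This reading is only a guide and is not used in the proofs. Let $x$ be a random sign with conditional mean $m_q$ given $B$. If $\beta=\infty$ then $x=m_1:=\lim_{s\to1}m_s$. If $\beta<\infty$ we \emph{redefine} $m_s:=x$ for $s>q$, and we note that
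\begin{equation}\label{eq:top}
\Phi(q,h)=\beta^{-1}\log2\cosh\beta h+\tfrac\beta2(1-q),\qquad m_q=\tanh\beta X_q,\qquad \sigma_q=\beta(1-m_q^2).
\end{equation}
Terms containing $1-q$ or $x-m_q$ are to be read as zero when $\beta=\infty$. Let $\mathsf h(m)$ be the entropy of a sign with mean $m$. The next lemma is proved in App.~\ref{app:parisi}.

\begin{lemma}\label{lem:parisi}
\begin{itemize}
\item[(a)] $\E\sigma_s^2=1$ for $s<q$. On compact subsets of $[0,q)$, both $\gamma(s)$ and $\E\,\Phi'''(s,X_s)^2$ lie between $cs$ and $Cs$.
\item[(b)] $\chi(s):=\int_s^1\gamma$ equals $\E\sigma_s$ for $s<q$, and $\chi(0)=1$.
\item[(c)] For $\beta=\infty$, the number $E_\infty:=\int_0^1s\gamma(s)\dd s$ equals $\lim N^{-1}\E\max H$. For $\beta<\infty$,
\[
F_\beta=\beta E_\beta+S_\beta,\qquad S_\beta:=\E\,\mathsf h(m_q)-\tfrac{\beta^2}4(1-q)^2=\lim_N N^{-1}\Ent(\bx\mid J).
\]
Moreover $0\le F_\beta-\beta E_\infty\le S_\beta$, and $S_\beta\to0$ as $\beta\to\infty$.
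\end{itemize}
\end{lemma}

\section{Message passing seen from one site}\label{sec:site}

\subsection{The field operator}

Take $(B,x)$, $\zeta$ and an i.i.d.\ standard Gaussian sequence $(g_i)$ to be independent, and put $y=x\zeta$. We work in the separable space $L^2$ of these variables, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. Let $M$ be the closed span of $\{m_s:s\le q\}$.

By (P3), $m$ has the covariance of Brownian motion on $[0,q]$. Each $v\in L^2$ therefore has a \emph{profile} $e_v$, defined by
\[
\ip v{m_s}=\int_0^se_v\quad(s\le q),\qquad e_v=\frac{\ip v{x-m_q}}{1-q}\ \text{ on }(q,1].
\]
It satisfies $\int_0^1e_v^2\le\|v\|^2$, and $e_y\equiv1$. For the same reason we can fix a linear isometry $Z:L^2\to L^2$ that sends $m_s$ to $B_s$ for $s\le q$, and sends $M^\perp$ into the closed span of the $g_i$. Define
\begin{equation}\label{eq:field}
\cV v=Zv+\int_0^1\gamma(s)e_v(s)\,m_s\,\dd s\qquad\text{whenever}\quad \|v\|_*:=\|v\|+\int_0^1\gamma|e_v|<\infty .
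\end{equation}
This variable will describe an entry of $J\bv$ after the Onsager term is removed. It has the form of the field on the second replica in the Franz--Parisi construction~\cite{FP}. Note that $\cV m_p=X_p$, so that $m_p=\Phi'(p,\cV m_p)$. This is the generalised TAP equation at level $p$~\cite{CPS}.

Let $\cA$ be the smallest linear space that contains $y$ and is stable under the maps
\begin{equation}\label{eq:step}
w\mapsto f(\cV w+ay).
\end{equation}
Here $f$ is odd, smooth and Lipschitz, $a\in\mathbb R$, and we require $a=0$ if $\beta=\infty$. Let $\cAb$ be the closure of $\cA$ for $\|\cdot\|_*$. The next lemma, proved in App.~\ref{app:field}, shows that these definitions make sense.

\begin{lemma}\label{lem:profile}
The maps~\eqref{eq:step} preserve finiteness of $\|\cdot\|_*$ and are continuous for it, so they preserve $\cAb$. If $\beta=\infty$, then for almost every $s$,
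\begin{equation}\label{eq:profile}
|e_{f(\cV w)}(s)|\le\|f'\|_\infty\Big(\chi(s)|e_w(s)|+\int_s^1\gamma|e_w|\Big).
\end{equation}
\end{lemma}

\subsection{A Gaussian reference measure}\label{sec:girsanov}

Choose a \emph{horizon} $\qh$. If $\beta<\infty$ we take $\qh=q$. If $\beta=\infty$ it may be any number in $(0,1)$. Append a last point $*$ to $[0,\qh]$, with
\[
(m_*,\sigma_*)=(x,0)\ \text{ if }\beta<\infty,\qquad (m_*,\sigma_*)=(m_{\qh},\sigma_{\qh})\ \text{ if }\beta=\infty .
\]
The signed measure $\nu=\gamma(\qh)\delta_*-\dd\gamma|_{[0,\qh]}$ satisfies $\nu((s,*])=\gamma(s)$ for $s\le\qh$.

Let $\mathbb Q$ be the measure under which $X$ is a Brownian motion on $[0,\qh]$ and, if $\beta<\infty$, $x$ is an independent uniform sign. The variables $\zeta$, $(g_i)$ and the later increments of $B$ keep their law and stay independent. Since $\dd\Phi(s,X_s)=m_s\dd X_s-\frac12\gamma m_s^2\dd s$, Girsanov's theorem and~\eqref{eq:top} give $\dd\mathbb P/\dd\mathbb Q\propto\e^{\mathcal S}$, where
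\begin{equation}\label{eq:girsanov}
\mathcal S=-\int_{[0,\qh]}\Phi(s,X_s)\,\dd\gamma(s)+
\begin{cases}\beta xX_q,&\beta<\infty,\\ \gamma(\qh)\Phi(\qh,X_{\qh}),&\beta=\infty.\end{cases}
\end{equation}
Under $\mathbb Q$, the variable $Zv+\int_0^{\qh}\gamma e_vm_s\dd s$ is jointly Gaussian with $X$. It has variance $\|v\|^2$ and covariance $\ip v{m_s}$ with $X_s$. Expectations $\E$ still refer to $\mathbb P$.

\subsection{Planted couplings}

Let $\mathbf R$ be the law of a GOE matrix together with an independent uniform $\bx$. The following proposition connects $\cA$ to programs. It is proved in App.~\ref{app:planted}.

\begin{proposition}\label{prop:planted}
For each $n$ and $N>n$ there is a law $\mathbf P^{(n)}$ of $(J,\bx)$, under which $\bx$ is uniform and the moments of $\|J\|_{\rm op}$ are bounded uniformly in $n,N$, with the following properties. Limits are taken as $N\to\infty$ and then $n\to\infty$.
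\begin{itemize}
\item[(i)] For each $v\in\cA$ there is a program $\alg_v$, independent of $n$, such that $\|\alg_v(J,\by)-\bx\|_N^2\to\|v-x\|^2$ in mean.
\item[(ii)] $N^{-1}\E H(\bx)\to E_\beta$.
\item[(iii)] If $\beta=\infty$, then $J$ is a GOE matrix. If $\beta<\infty$, then $\KL(\mathbf P^{(n)}\|\mathbf R)\le N(\log2-S_\beta)+o(N)$.
\end{itemize}
\end{proposition}

\section{Following the hint down the tree}\label{sec:descent}

\begin{theorem}\label{thm:descent}
For every $\beta\in(1,\infty]$ and every hint, $m_s\in\cAb$ for all $s\le q$.
\end{theorem}

The mechanism is as follows. Let $v$ approximate $m_p$ with squared error $D$. Because $\E\sigma_p^2=1$, a TAP step leaves $D$ unchanged at first order. We shall see that the second-order terms are negative, except for the square of one linear functional $\vartheta$ of the error. The step nearly preserves the condition $\vartheta=0$. A very small multiple of the hint therefore restores it, and adds less noise than the step has removed.

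\subsection{Measuring the error}

Fix $\bar p\in(0,q)$ and $c_0\in(0,1)$. Let $0\le p_1<p\le\bar p$ and $\eta=p-p_1$. If $\beta=\infty$, take $\qh\ge(1+\bar p)/2$ and put $\tau=\int_{\qh}^1\gamma$. Otherwise put $\tau=0$.

Constants $c,C>0$ may depend on $\beta$, the law of $\zeta$, $\bar p$, $c_0$ and $\qh$, but not on $p$, $p_1$ or $v$. Constants $C_0$ do not depend on $\qh$ either. We write $\omega$ for quantities that tend to zero as $\eta\to0$, uniformly in $p$ and $v$.

For $v\in L^2$ set $r=v-m_p$ and
\[
D=\|r\|^2,\qquad \rho(s)=\ip r{m_s},\qquad \rho_*=\ip r{m_*},\qquad U=\int_{(p,*]}m\,\dd\nu,\qquad \vartheta=\ip rU .
\]
Integration by parts gives
\begin{equation}\label{eq:U}
U=\gamma(p)m_p+\int_p^{\qh}\gamma\,\dd m+\beta(x-m_q).
\end{equation}
Let $k=k(v)$ be the essential supremum of $|e_v|$ on $(\qh,1)$ if $\beta=\infty$, and let $k=0$ otherwise. We call $v$ \emph{admissible} if
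\[
k<\infty,\qquad \ip rv=0,\qquad \rho=0\text{ on }[0,p_1].
\]
In that case $\rho(p)=-D$, and $D\le\eta$ by Pythagoras' theorem. The gain of one step will be measured by
\[
\cN=\gamma(p)\rho_*^2+\int_{[0,\qh]}(\rho-\rho_*)^2\dd\gamma,\qquad G=pD^2+\cN .
\]
Writing $|\rho|_j$ for the norm in $L^j(|\nu|)$, we have
\begin{equation}\label{eq:norms}
|\rho|_2^2\le C\cN/p,\qquad |\rho|_2^2\le C\sqrt{D\cN},\qquad \sqrt p\,|\rho|_3^3\le CD^{1/4}G .
\end{equation}
The first bound follows from $\gamma(p)\ge cp$. For the others, note that $|\rho(s)|\le\sqrt{Ds}$ and $|\rho_*|\le\sqrt D$, so that $\cN\le CD$. Also $|\rho-\rho_*|\ge|\rho_*|/2$ on $[0,s_0]$, where $s_0=\qh\rho_*^2/(4D)$. Since $\gamma(s_0)\ge cs_0$, this gives $\rho_*^4\le CD\cN$. The second bound follows, and so does $|\rho|_3^3\le C(D\cN)^{3/4}$. Finally,
\[
\sqrt p\,(D\cN)^{3/4}=(pD)^{1/4}(pD^2)^{1/4}\cN^{3/4}\le D^{1/4}G .
\]

\subsection{One unstable direction}

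Let $\nabla$ be the derivative of a functional of $X$ along the shift $X\mapsto X+t\rho$, all other variables being fixed. Thus $\nabla m_s=\rho(s)\sigma_s$ on $[0,\qh]\cup\{*\}$. Put
\[
A=\int\rho\,m\,\dd\nu,\qquad \cD T=\nabla T+AT,\qquad\text{so that}\quad \cD A=A^2+\int\rho^2\sigma\,\dd\nu .
\]
The next lemma is where the monotonicity of the Parisi function gives the required sign.

\begin{lemma}\label{lem:form}
For admissible $v$ and small $\eta$,
\begin{gather}
\E[\sigma_p^2\,\cD A]\le-c\,\cN+C\vartheta^2/p,\label{eq:form}\\
\big|\E[\sigma_p\,\cD U]\big|+\big|\E[\sigma_p\,\cD m_{p_1}]\big|\le C_0|\vartheta|+\omega\sqrt{p\cN}.\label{eq:ward}
\end{gather}
\end{lemma}

\begin{proof}
For a bounded function $a$ on $(p,*]$ let $I_a(s)=\int_{(s,*]}a\,\dd\nu$ and $A_a=\int_{(p,*]}a\,m\,\dd\nu$. Define
\[
\mathcal B(a,b)=\E\Big[A_aA_b+\int_{(p,*]}ab\,\sigma\,\dd\nu\ \Big|\ \cF_p\Big].
\]
Integrating by parts and using (P2), we obtain
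\begin{equation}\label{eq:bilinear}
\mathcal B(a,b)=m_p^2I_a(p)I_b(p)+\sigma_pI_{ab}(p)+\int_p^{\qh}\big(I_aI_b-\gamma I_{ab}\big)(s)\,\E[\sigma_s^2\mid\cF_p]\,\dd s .
\end{equation}
For $\beta<\infty$ there is also the increment from $q$ to $*$. It contributes the conditional mean of $a_*b_*\big(\beta^2(1-m_q^2)-\beta\sigma_q\big)$, which is zero by~\eqref{eq:top}.

We have $I_1=\gamma$ and $I_\rho(p)=\vartheta$. Hence the integral in~\eqref{eq:bilinear} vanishes for $b=1$, and
\begin{equation}\label{eq:B1}
\mathcal B(\rho,1)=\big(\gamma(p)m_p^2+\sigma_p\big)\vartheta .
\end{equation}
For $a=b=\rho$ the bracket in~\eqref{eq:bilinear} equals $\gamma(s)\Theta(s)$, where
\[
\Theta(s)=\frac{I_\rho(s)^2}{\gamma(s)}-I_{\rho^2}(s)=\max_{t\in\mathbb R}\Big\{\int_{(s,\qh]}(\rho-t)^2\dd\gamma-\gamma(\qh)(\rho_*-t)^2\Big\}.
\]
Since $\dd\gamma\ge0$, the function $\Theta$ is nonincreasing. Comparing the maximum at $s=p$ with the value at $t=\rho_*$ gives
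\[
\Theta(p)=\int_{(p,\qh]}(\rho-\rho_*)^2\dd\gamma+\gamma(p)\Big(\rho_*-\frac{\vartheta}{\gamma(p)}\Big)^2 .
\]
Now $\int_p^{\qh}\gamma\,\E[\sigma_s^2\mid\cF_p]\dd s=\sigma_p-\E[\sigma_{\qh}\mid\cF_p]$. Bounding $\Theta(s)$ by $\Theta(p)$ in~\eqref{eq:bilinear} therefore yields
\begin{equation}\label{eq:B2}
\mathcal B(\rho,\rho)\le\Big(m_p^2+\frac{\sigma_p}{\gamma(p)}\Big)\vartheta^2-\E[\sigma_{\qh}\mid\cF_p]\,\Theta(p).
\end{equation}

It remains to add the levels below $p$. Write $A=A_-+A_\rho$, with $A_-=-\int_{(p_1,p]}\rho\,m\,\dd\gamma$. Put $\cN_-=\int_{[0,p]}\rho^2\dd\gamma$, which is at most $2\cN$. By Cauchy--Schwarz and the continuity of $\gamma$, we have $A_-^2\le\omega\cN_-$. Also $\E[A_\rho\mid\cF_p]=\vartheta m_p$. By positivity and continuity, $\E[\sigma_p^2\sigma_s]\ge c$ for all $s\le\qh$. Therefore
\begin{align*}
\E[\sigma_p^2\cD A]&=\E\Big[\sigma_p^2\Big(A_-^2+2\vartheta m_pA_--\int_{[0,p]}\rho^2\sigma\,\dd\gamma+\mathcal B(\rho,\rho)\Big)\Big]\\
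&\le(\omega-c)\cN_--c\,\Theta(p)+C\vartheta^2/p .
\end{align*}
Since $\cN\le C\big(\cN_-+\Theta(p)+\vartheta^2/p\big)$, this proves~\eqref{eq:form}.

Similarly,
\[
\E[\cD U\mid\cF_p]=\mathcal B(\rho,1)+\gamma(p)m_pA_-,\qquad \E[\cD m_{p_1}\mid\cF_p]=m_{p_1}(\vartheta m_p+A_-).
\]
Then~\eqref{eq:ward} follows from~\eqref{eq:B1} and $\|m_{p_1}\|\le\|m_p\|=\sqrt p$.
\end{proof}

\subsection{One step of the TAP iteration}

For $0\le\theta\le1$ let $f_\theta(h)=\E\,\Phi'(p,h+\sqrt{\theta D}\,g)$, with $g$ standard Gaussian. This is an odd function with bounded derivatives.

\begin{lemma}\label{lem:step}
Let $v$ be admissible with $k^2\le\eta$. Put $w=f_1(\cV v)$ and $r_0=w-m_p$. For small $\eta$,
\begin{gather}
\|r_0\|^2\le D-cG+C(\vartheta^2+k^2)/p,\label{eq:s1}\\
|\ip{r_0}U|+|\ip{r_0}{m_{p_1}}|\le C_0(|\vartheta|+\tau k)+\omega\big(\sqrt{pG}+k\big),\label{eq:s2}\\
|\ip{r_0}x|\le C\big(\sqrt{G/p}+k\big),\qquad k(w)\le C_0\tau k .\label{eq:s3}
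\end{gather}
\end{lemma}

\begin{proof}
Write $\cV v=V^\circ+V_{\rm far}$, where $V_{\rm far}=\int_{\qh}^1\gamma e_vm_s\dd s$ if $\beta=\infty$, and $V_{\rm far}=0$ otherwise. Steps 1--3 treat $V^\circ$. Step 4 restores $V_{\rm far}$.

\emph{Step 1: interpolation.} With an independent standard Gaussian $g$, let
\[
V_\theta=X_p+\theta\int_0^{\qh}e_r\,\dd X+\theta\beta\ip r{x-m_q}\,x+\Big(\theta D-\theta^2\int_0^{\qh}e_r^2\Big)^{1/2}g .
\]
Then $V_0=X_p$, and $V_1$ has the same joint law with $(X|_{[0,\qh]},m_*)$ as $V^\circ$. Under $\mathbb Q$, the Gaussian part of $V_\theta$ has variance $p+2\theta\rho(p)+\theta D=p-\theta D$. Its covariance with $X_s$ is $s\wedge p+\theta\rho(s)$. By~\eqref{eq:girsanov}, $\nabla\mathcal S+\beta\ip r{x-m_q}x=A$. Gaussian integration by parts under $\mathbb Q$ thus gives
\begin{equation}\label{eq:interp}
\frac{\dd}{\dd\theta}\E\,\Psi=\E\Big[\Big(\partial_\theta-\frac D2\partial_V^2+\partial_V\cD\Big)\Psi\Big]
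\end{equation}
for the bounded smooth functionals $\Psi(\theta,V_\theta,X,m_*)$ used below.

We abbreviate $f=f_\theta(V_\theta)$, $f'=f_\theta'(V_\theta)$, and so on. The operator $\partial_\theta-\frac D2\partial_V^2$ kills each derivative $f^{(i)}$. It sends a product $f^{(i)}f^{(j)}$ to $-Df^{(i+1)}f^{(j+1)}$. Recall also that $\nabla m_p=-D\sigma_p$.

In $L^4$ we have $X_p=O(\sqrt p)$ and $V_\theta-X_p=O(\sqrt{\theta D})$. Since $f_\theta''$ is odd and Lipschitz, and $D\le p$,
\begin{equation}\label{eq:sizes}
\|f''\|\le C\sqrt p,\qquad \|f'-\sigma_p\|\le C\sqrt{pD},\qquad \|f-m_p\|\le C\sqrt D .
\end{equation}

\emph{Step 2: the squared error.} For a functional $T$ of $(X,m_*)$, put $t_T(\theta)=\E[Tf'(f-m_p)]$. By~\eqref{eq:interp} and $\E\sigma_p^2=1$,
\begin{equation}\label{eq:h}
\frac{\dd}{\dd\theta}\|f-m_p\|^2=D\,\E[2f'\sigma_p-f'^2]+2t_A=D-D\|f'-\sigma_p\|^2+2t_A .
\end{equation}
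Taylor's formula gives
\[
f'-\sigma_p=\Phi'''(p,X_p)(V_\theta-X_p)+O\big(\theta D+(V_\theta-X_p)^2\big).
\]
The part of $V_\theta$ carried by $g$ has variance at least $\theta(1-\theta)D$. By Lemma~\ref{lem:parisi}(a), $\|f'-\sigma_p\|\ge c\sqrt{p\theta(1-\theta)D}-C\theta D$. As $D\le p$, the first term dominates for $\theta$ below a fixed constant. Hence
\begin{equation}\label{eq:gain}
D\int_0^1\|f'-\sigma_p\|^2\dd\theta\ge c\,pD^2 .
\end{equation}

Next let $R=f'^2+f''(f-m_p)$. We have $t_T(0)=0$, and two more uses of~\eqref{eq:interp} give
\begin{align}
t_T'&=D\,\E[Tf''(\sigma_p-f')]+\E[R\,\cD T],\label{eq:t}\\
\frac{\dd}{\dd\theta}\E[R\,\cD A]&=-D\,\E\big[\big(f''^2+f'''(f'-\sigma_p)\big)\cD A\big]+\E\big[\big(3f'f''+f'''(f-m_p)\big)\cD^2A\big].\label{eq:R}
\end{align}
Pointwise, $|A|\le C|\rho|_2$, $|\cD A|\le C|\rho|_2^2$ and $|\cD^2A|\le C|\rho|_3^3$. We now use~\eqref{eq:norms} and~\eqref{eq:sizes}. For $T=A$, the first term of~\eqref{eq:t} is at most $C\sqrt D\sqrt{pD^2\cN}\le\omega G$ in absolute value. The right side of~\eqref{eq:R} is at most $C(pD|\rho|_2^2+\sqrt p\,|\rho|_3^3)\le\omega G$ in absolute value.

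At $\theta=0$ we have $R=\sigma_p^2$. Thus $t_A'(\theta)\le\E[\sigma_p^2\cD A]+\omega G$ for all $\theta$. Integrating~\eqref{eq:h} and using~\eqref{eq:form} and~\eqref{eq:gain}, we get
\[
\|f_1(V^\circ)-m_p\|^2\le D-cG+C\vartheta^2/p .
\]

\emph{Step 3: linear observables.} By~\eqref{eq:interp}, the first two derivatives of $\theta\mapsto\E[(f-m_p)T]$ are $\E[f'\cD T]$ and $\E[f''\cD^2T]$. For $T=U$ and $T=m_{p_1}$ we have $|\cD^2T|\le C|\rho|_2^2$, using $\rho(p_1)=0$. Hence
\[
\ip{f_1(V^\circ)-m_p}T=\E[\sigma_p\cD T]+O\big(\sqrt{pD\cN}\big).
\]
By~\eqref{eq:ward}, this is at most $C_0|\vartheta|+\omega\sqrt{pG}$ in absolute value. For $T=m_*$ the first derivative is $O(|\rho|_2)=O(\sqrt{G/p})$. This completes the proof when $\beta<\infty$.

\emph{Step 4: beyond the horizon, for $\beta=\infty$.} We have $|V_{\rm far}|\le\tau k$ and $\E[V_{\rm far}\mid\cF_{\qh}]=\alpha m_{\qh}$, with $|\alpha|\le\tau k$. Restoring $V_{\rm far}$ changes the squared error by
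\[
2\E\big[V_{\rm far}\,f_1'(V^\circ)(f_1(V^\circ)-m_p)\big]+O(k^2).
\]
The variable $V^\circ$ depends on the increments of $B$ after $\qh$ only through $\int_{\qh}^1e_v\dd B$, whose norm is at most $k$. Remove this term, take the conditional expectation of $V_{\rm far}$, and put the term back. The change becomes $2\alpha\,t_{m_{\qh}}(1)+O(k^2)$. By~\eqref{eq:t}, $|t_{m_{\qh}}(1)|\le C\sqrt{G/p}$. Young's inequality now gives~\eqref{eq:s1}.

For $T\in\{U,m_{p_1},m_*\}$, the inner product with $T$ changes by
\[
\alpha\,\E[\sigma_pm_{\qh}T]+O\big(k(\sqrt D+k)\big).
\]
The expectation is bounded by $C_0$. For $T=U$ this is because $0\le\E[m_{\qh}U\mid\cF_p]\le\gamma(p)+\sigma_p$. We obtain~\eqref{eq:s2}.

Finally, \eqref{eq:profile} gives $k(w)\le C_0\tau k$. Since $|\ip{r_0}{x-m_{\qh}}|\le k(w)$, we also obtain~\eqref{eq:s3}.
\end{proof}

\subsection{The hint controls the unstable direction}

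\begin{proposition}\label{prop:lyap}
Given $\bar p$ and $c_0$, one can choose $\qh$, constants $K_1,K_2\ge1$ and $\eta_0>0$ with the following property. Suppose that $\eta\le\eta_0$, that $m_s\in\cAb$ for all $s\le p_1$, and that some admissible $v\in\cAb$ satisfies
\[
\cL(v):=D+\frac{K_1k^2+K_2\vartheta^2}p\le(1-c_0)\eta .
\]
Then $m_p\in\cAb$.
\end{proposition}

\begin{proof}
We construct an admissible $v_+\in\cAb$ with a smaller value of $\cL$. Start from $w$ and $r_0$ as in Lemma~\ref{lem:step}. Let $\Pi$ be the orthogonal projection onto the closed span of $\{m_s:s\le p_1\}$. Its range lies in $\cAb$, because the two norms are equivalent there.

\emph{Removing the known levels and adding the hint.} Put
\[
r_1=r_0-\Pi r_0,\qquad \tilde y=y-m_{p_1},\qquad a=-\frac{\ip{r_1}U}{\ip{\tilde y}U},\qquad r_2=r_1+a\tilde y .
\]
Then $m_p+r_2\in\cAb$, $\Pi r_2=0$ and $\ip{r_2}U=0$. By~\eqref{eq:U}, $\Pi U=\gamma(p)m_{p_1}$ and $\ip{\tilde y}U\ge\int_{\bar p}^{\qh}\gamma\ge1/C_0$. So~\eqref{eq:s2} gives
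\begin{equation}\label{eq:a}
|a|\le C_0(|\vartheta|+\tau k)+\omega\big(\sqrt{pG}+k\big).
\end{equation}
By~\eqref{eq:field}, $r_1$ is a function of $B$, $x$ and $(g_i)$ only. It is therefore orthogonal to $y-x$, and $\ip{r_1}{\tilde y}=\ip{r_0}{x-m_{p_1}}$. Thus
\[
\|r_2\|^2\le\|r_0\|^2+2|a|\,|\ip{r_0}{x-m_{p_1}}|+Ca^2 .
\]
Insert~\eqref{eq:s1}--\eqref{eq:s3} and~\eqref{eq:a}, and apply Young's inequality. For small $\eta$ this gives
\begin{equation}\label{eq:r2}
\|r_2\|^2\le D-cG+C_1(\vartheta^2+k^2)/p ,
\end{equation}
where $C_1$ does not depend on $K_1,K_2$. We shall take $K_1,K_2\ge C_1$, so that $\|r_2\|^2\le(1-c_0)\eta$.

\emph{Rescaling.} Let $d=m_p-m_{p_1}$ and $u=d+r_2\in\cAb$. Since $\|d\|^2=\eta$, we have $\|u\|\ge c_0\sqrt\eta/2$. Set
\[
v_+=m_{p_1}+(1+\lambda)u,\qquad 1+\lambda=\frac{\ip ud}{\|u\|^2},\qquad\text{so that}\quad|1+\lambda|\le 2/c_0 .
\]
Then $v_+\in\cAb$ is admissible. Using $\ip uU=\ip dU=\gamma(p)\eta$, its parameters satisfy
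\[
D_+=\|r_2\|^2-\lambda^2\|u\|^2,\qquad \vartheta_+=\lambda\gamma(p)\eta,\qquad k_+\le\frac2{c_0}\big(k(w)+|a|\big).
\]

\emph{Choice of the constants.} By~\eqref{eq:s3} and~\eqref{eq:a},
\[
k_+\le(C_0\tau+\omega)k+C_0|\vartheta|+\omega\sqrt{pG}.
\]
First choose $\qh$ so that $C_0\tau\le1/4$. For small $\eta$ we then have $k_+^2\le k^2/2+C_2\vartheta^2+\omega pG$. Next put $K_1=2C_1+2$ and $K_2=C_1+K_1C_2+1$. Finally take $\eta_0$ so small that $K_1\omega\le c/2$, with $c$ from~\eqref{eq:r2}, and that
\[
K_2\vartheta_+^2/p\le CK_2\lambda^2\eta^2\le\lambda^2\|u\|^2 .
\]
Adding these estimates gives
\[
\cL(v_+)\le\cL(v)-\frac c2\,pD^2-\frac{k^2+\vartheta^2}p .
\]
We can therefore iterate. Since $\cL\ge0$, the iterates satisfy $D\to0$ and $k\to0$. They converge to $m_p$ for $\|\cdot\|_*$.
\end{proof}

\subsection{From the root to the leaves}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
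\emph{Leaving the root.} We first filter the hint linearly. Let $h_0=y$ and $h_{n+1}=\cV h_n$, so that $h_n\in\cA$. Let $e_n$ be the profile of $h_n$, and let $I_n(s)=\int_s^1\gamma e_n$. Then
\[
h_{n+1}=Zh_n+\int_0^qI_n\,\dd m+I_n(q)(x-m_q).
\]
It follows that $e_{n+1}=\chi e_n+I_n$ on $[0,q)$ and $e_{n+1}=I_n(q)$ on $(q,1]$. Since $e_0\equiv1$ and $\chi'=-\gamma$, induction gives
\[
e_n=(n+1)\chi^n\ \text{ on }[0,q),\qquad I_n=\chi^{n+1}\ \text{ on }[0,q].
\]
By Lemma~\ref{lem:parisi}, $1-Cs^2\le\chi(s)\le1-cs^2$. Therefore
\[
\|h_{n+1}\|^2-\|h_n\|^2=(2n+3)\int_0^q\chi^{2n+2}+(1-q)\chi(q)^{2n+2}\le C\sqrt{n+1}.
\]
For small $p$ take $n=\lceil p^{-2}\rceil$. Then $\|h_n\|^2\le Cp^{-3}$ and $c/p\le\ip{h_n}{m_p}\le C/p$.

Let $v=\alpha h_n$ be the orthogonal projection of $m_p$ on $h_n$. It is admissible with $p_1=0$. It has $D\le(1-2c_0)p$ for some $c_0>0$ that depends only on $\beta$ and the law of $\zeta$. Fix the constants of Proposition~\ref{prop:lyap} for this $c_0$ and $\bar p=q/2$. We have
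\[
0<\alpha\le\frac p{\ip{h_n}{m_p}}\le Cp^2,\qquad 0\le\ip{h_n}U\le I_n(0)+\gamma(p)\ip{h_n}{m_p}\le C .
\]
Also $\ip{m_p}U=\gamma(p)p$ and $k(h_n)\le(n+1)\chi(\qh)^n\le C$. Hence $|\vartheta|+k\le Cp^2$, and $\cL(v)\le(1-2c_0)p+Cp^3$. The proposition gives $m_p\in\cAb$ for all small $p$.

\emph{Continuation.} Let $p_0>0$ be the supremum of the levels $p\le q$ such that $m_s\in\cAb$ for all $s\le p$. The map $s\mapsto m_s$ is continuous on $[0,q]$ for $\|\cdot\|_*$, so $m_{p_0}\in\cAb$.

Suppose $p_0<q$. Apply the proposition with $\bar p\in(p_0,q)$, $c_0=1/2$ and $p_1=p_0-\frac12\min(p_0,\eta_0)$. For $p>p_0$ the variable $v=m_{p_0}$ is admissible, with
\[
D=p-p_0,\qquad \vartheta=-\gamma(p)D,\qquad k=0 .
\]
For all $p$ close enough to $p_0$ we have $\eta\le\eta_0$ and $\cL(v)\le\eta/2$. Then $m_p\in\cAb$, which contradicts the definition of $p_0$.
\end{proof}

\section{Denoising inside the pure state}\label{sec:within}

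In this section $\beta<\infty$ and the hint is Gaussian with precision $\kappa$. With an independent standard Gaussian $g$, define
\[
\psi(t)=\E\tanh^2\big(\beta X_q+tx+\sqrt t\,g\big).
\]
The hyperbolic tangent here is the conditional mean of $x$ given $\cF_q$ and $tx+\sqrt t\,g$.

\begin{lemma}\label{lem:within}
The map $t\mapsto t-\beta^2(\psi(t)-q)$ is an increasing bijection of $[0,\infty)$. Let $t(\kappa)$ be its inverse, and let $\Delta(\kappa)=1-\psi(t(\kappa))$. Then
\[
\inf_{v\in\cA}\|v-x\|^2\le\Delta(\kappa),\qquad \frac12\int_0^\infty\Delta(\kappa)\,\dd\kappa=S_\beta .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:girsanov}, the pair $(x,\ell)=(x,\beta X_q)$ has density $\e^{x\ell}\pi_0(\ell)$. The function $\pi_0$ is even. It is log-concave by Pr\'ekopa's theorem, because $\Phi$ is convex and $\dd\gamma\ge0$. After adding $tx+\sqrt t\,g$ to $\ell$, the density becomes $\e^{x\ell-t/2}\pi_t(\ell)$, where $\pi_t$ is the heat flow of $\pi_0$. Thus $1-\psi=2\e^{-t/2}\int\pi_t\operatorname{sech}$. Differentiating,
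\[
\psi'=2\e^{-t/2}\int\pi_t\operatorname{sech}^3,\qquad \psi''=2\e^{-t/2}\int\pi_t\,\big(4\operatorname{sech}^3-6\operatorname{sech}^5\big).
\]
We now use a comparison from~\cite[Proposition 2.3]{Chen}. Both $\pi_t$ and $\operatorname{sech}^2$ decrease in $|\ell|$, and $\int\operatorname{sech}^5=\frac34\int\operatorname{sech}^3$. By Chebyshev's association inequality, $\int\pi_t\operatorname{sech}^5\ge\frac34\int\pi_t\operatorname{sech}^3$. Hence $\psi''<0$. Also $\psi(0)=q$ and $\psi'(0)=\E(1-m_q^2)^2=\beta^{-2}$. The first claim follows.

By Theorem~\ref{thm:descent}, $v_0=m_q$ lies in $\cAb$. So do the iterates $v_{i+1}=\tanh(\beta\cV v_i+\kappa y)$. Suppose $v_i$ is the conditional mean of $x$ given a $\sigma$-field containing $\cF_q$, and put $q_i=\|v_i\|^2$. Then $v_i-m_q\perp M$, and
\[
\cV v_i=X_q+(q_i-q)x+Z(v_i-m_q).
\]
The last term is Gaussian with variance $q_i-q$, and is independent of $(B,x,\zeta)$. So $v_{i+1}$ is again such a conditional mean, and $q_{i+1}=\psi\big(\kappa+\beta^2(q_i-q)\big)$. This sequence increases to the unique fixed point $\psi(t(\kappa))$. Since $\|v_i-x\|^2=1-q_i$, the bound on the infimum follows.

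Finally, change variables from $\kappa$ to $t$ and use the scalar I-MMSE relation:
\[
\frac12\int_0^\infty\Delta\,\dd\kappa=\frac12\int_0^\infty(1-\psi)(1-\beta^2\psi')\,\dd t=\E\,\mathsf h(m_q)-\frac{\beta^2}4(1-q)^2 .\qedhere
\]
\end{proof}

Because $\beta^2\psi'(0)=1$ and $\psi''(0)<0$, the error $\Delta(\kappa)$ leaves its plateau $1-q$ like $\sqrt\kappa$. GBMB find the same exponent in their model and attribute it to the marginality of the pure states.

\section{From the planted couplings to the true ones}\label{sec:transfer}

Let $\mathbf P_\beta$ be the law of a GOE matrix $J$ together with $\bx\sim P_0$. By the sign symmetry of the GOE, $\bx$ is uniform. Given $\bx$, the density of $J$ is proportional to
\[
\exp\Big(-\frac N4\|J\|_F^2+\beta H(\bx)-\log\mathcal Z(J)\Big).
\]
Here $H(\bx)$ is linear in $J$ and $\log\mathcal Z$ is convex. This law is therefore $(N/2)$-strongly log-concave, \emph{for every} $\beta$.

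A $\lambda$-strongly log-concave law $\mu$ satisfies Talagrand's inequality $W_2^2(\cdot,\mu)\le(2/\lambda)\KL(\cdot\|\mu)$~\cite{OV,Ledoux}. Let $\mathbf P'$ be any law of $(J',\bx)$ with $\bx$ uniform. Applying the inequality for each $\bx$, we can couple $\mathbf P'$ with $\mathbf P_\beta$, keeping the same $\bx$ and the same hint, so that
\begin{equation}\label{eq:T2}
\E\|J-J'\|_F^2\le\frac4N\KL(\mathbf P'\|\mathbf P_\beta)=\frac4N\Big(\KL(\mathbf P'\|\mathbf R)-N\log2-\beta\,\E'H(\bx)+\E'\log\mathcal Z\Big).
\end{equation}
Below, $o(1)$ refers to the limit $N\to\infty$ followed by $n\to\infty$.

\subsection{Ground states}

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
Use the construction with $\beta=\infty$. By Theorem~\ref{thm:descent}, there is $v\in\cA$ with $\|v-x\|<\sqrt\varepsilon/4$. Let $\alg=\alg_v$. This program is now fixed.

Compare the zero-temperature planted law $\mathbf P'=\mathbf P^{(n)}$ with $\mathbf P_\beta$ for a large finite $\beta$. Under $\mathbf P'$ the matrix is GOE, so $\KL(\mathbf P'\|\mathbf R)\le N\log2$. By Proposition~\ref{prop:planted}(ii) and Lemma~\ref{lem:parisi}(c), the right side of~\eqref{eq:T2} is at most
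\[
4(F_\beta-\beta E_\infty)+o(1)\le4S_\beta+o(1).
\]
Now $S_\beta\to0$. So Proposition~\ref{prop:planted}(i) and~\eqref{eq:stable} show that, for all large $\beta$ and then all large $N$, the event
\[
\|\alg(J,\by)-\bx\|_N\le\sqrt\varepsilon/2,\qquad \|J\|_{\rm op}\le3,\qquad \|\by\|_N^2\le\E\zeta^2+1
\]
has $\mathbf P_\beta$-probability at least $1/2$. By sign symmetry, the same holds conditionally on any value of $\bx$.

Given $\bx$, the matrix $J$ and the vector $\bm\zeta$ are independent, and both concentrate~\cite{Ledoux}. For $J$ this follows from strong log-concavity. For $\bm\zeta$ it is Gaussian concentration or, in the bounded case, concentration in Hamming distance. Thus, for fixed $t>0$, the $t$-neighbourhood of the event above in the metric $\|J-J'\|_F+\|\bm\zeta-\bm\zeta'\|_N$ has probability at least $1-C\e^{-c(t)N}$. The rate $c(t)>0$ does not depend on $\beta$. Taking $t$ small and using~\eqref{eq:stable}, we obtain
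\begin{equation}\label{eq:exp}
\E\sum_{\bx}P_0(\bx)\,\mathbb P_\zeta\big(\|\alg(J,\by)-\bx\|_N^2>\varepsilon\big)\le C\e^{-c_1N},
\end{equation}
with $c_1>0$ independent of $\beta$.

Increase $\beta$ until $S_\beta\le c_1/8$, and set $\delta=c_1/(8\beta)$. By Gaussian concentration and Markov's inequality, three bounds hold outside an event of exponentially small probability:
\begin{itemize}
\item $\log\mathcal Z\le N(F_\beta+c_1/8)$;
\item $\max H\ge N(E_\infty-\delta)$;
\item the sum in~\eqref{eq:exp} is at most $\e^{-3c_1N/4}$.
\end{itemize}
By the first two, every $\bx$ with $H(\bx)\ge\max H-\delta N$ has $P_0(\bx)\ge\e^{-c_1N/2}$. By the third, its failure probability is at most $\e^{-c_1N/4}$. Each wrong sign contributes at least $1$ to $|\alg-\bx|^2$, which finishes the proof.
\end{proof}

\subsection{The exact score}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
Use the construction at the given $\beta<\infty$, and let $\mathbf P'=\mathbf P^{(n)}$. By Proposition~\ref{prop:planted}(i) and Lemma~\ref{lem:within}, the optimal denoising error under $\mathbf P'$ is at most $\Delta(\kappa)+o(1)$ for each $\kappa>0$. By~\eqref{eq:immse} and the reverse Fatou lemma, $\Ent(\bx\mid J')\le N(S_\beta+o(1))$. The chain rule and Proposition~\ref{prop:planted}(iii) then give
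\[
\KL\big(\mathrm{law}(J')\,\|\,\mathrm{GOE}\big)=\KL(\mathbf P'\|\mathbf R)-N\log2+\Ent(\bx\mid J')\le N\,o(1).
\]
By Talagrand's inequality, $J'$ can be coupled to a GOE matrix at mean-square Frobenius distance $o(1)$. As $N^{-1}\log\mathcal Z$ is $(\beta/2)$-Lipschitz for the operator norm, $N^{-1}\E'\log\mathcal Z=F_\beta+o(1)$. The right side of~\eqref{eq:T2} is therefore at most
\[
4(-S_\beta-\beta E_\beta+F_\beta)+o(1)=o(1).
\]
By~\eqref{eq:stable}, Proposition~\ref{prop:planted}(i) transfers to the true model. That is, under $\mathbf P_\beta$,
\[
\lim_N\E\|\alg_v(J,\by)-\bx\|_N^2=\|v-x\|^2\qquad\text{for all }v\in\cA .
\]

In particular $\limsup_N\Delta_N(\kappa)\le\Delta(\kappa)$ for every $\kappa>0$. On the other hand, $\int\Delta_N\to2S_\beta=\int\Delta$, by~\eqref{eq:immse} and Lemmas~\ref{lem:parisi}(c) and~\ref{lem:within}. Hence $\Delta_N\to\Delta$ in $L^1$. The convergence holds at every $\kappa>0$, because $\Delta_N$ is monotone and $\Delta$ is continuous.

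Choose $v\in\cA$ with $\|v-x\|^2\le\Delta(\kappa)+\varepsilon$. The theorem follows from the identity $\E\|\alg_v-\hat\bx\|_N^2=\E\|\alg_v-\bx\|_N^2-\Delta_N(\kappa)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
In the variable $\bm Y_\kappa=\kappa\by$, the exact reverse process is $\dd\bm Y_\kappa=\hat\bx_\kappa\,\dd\kappa+\dd\bm W_\kappa$, where $\bm Y_0=0$ and $\bm W$ is a Brownian motion. Fix a step $h$ and a final precision $K$ that is a multiple of $h$. On $[ih,(i+1)h)$ replace the drift by $\alg_i(J,\bm Y_{ih}/(ih))$. Here $\alg_i$ is given by Theorem~\ref{thm:score} for precision $ih$ and accuracy $\varepsilon'$, and the drift on the first interval is zero. At precision $K$, output independent spins with means $\tanh\bm Y_K$.

By Girsanov's theorem and Pythagoras' theorem, the expected relative entropy of the exact path with respect to the approximate one is
\[
\frac N2\int_0^K\Big(\E\|\alg_{\lfloor\kappa/h\rfloor}-\bx\|_N^2-\Delta_N(\kappa)\Big)\dd\kappa\le\frac N2\big(h+K\varepsilon'\big)+o(N).
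\]
The inequality uses that $\Delta_N$ is nonincreasing with values in $[0,1]$. The last step adds at most its cross-entropy. This equals $N$ times the entropy of one uniform sign observed at precision $K$. Take $K$ large, and then $h$ and $\varepsilon'$ small.
\end{proof}

\section{Discussion}

In the picture of GBMB, the speciation cascade is over by the time $\kappa$ is of order one. An algorithm that is given only $(J,\by)$ has not seen that cascade. Ours reconstructs it, level by level, within a single evaluation of the score.

Full replica-symmetry breaking is what makes this possible. The absence of a gap provides a marginal TAP solution at every overlap. The monotonicity of $\gamma$ leaves only one unstable direction at each level (Lemma~\ref{lem:form}). The noise of the hint enters only the constants: a weaker hint forces smaller steps $\eta$, but never stops the descent.

Several questions remain open. Our argument gives the existence of a program for each choice of parameters, with no bound on its length. We therefore say nothing about $\kappa\to0$ with $N$, nor about recovering every spin of the ground state. Corollary~\ref{cor:kl} allows an error $\varepsilon N$ in relative entropy, which is far too large to fix the weights of the pure states. This is consistent with the obstruction to stable sampling in~\cite{AMS22}. Finally, we have treated the SK model and not the spherical long-range landscape of GBMB. We expect the same mechanism to work there, but we have not proved it.

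\appendix

\section{Facts about the Parisi diffusion}\label{app:parisi}

We prove Lemma~\ref{lem:parisi}.

(a) Differentiating $\E m_s^2=s$ twice with (P2) gives $\E\sigma_s^2=1$ and $\E\,\Phi'''(s,X_s)^2=2\gamma(s)\E\sigma_s^3$. On compact sets $1\le\E\sigma_s^3\le C$, and $\gamma(s)>0$ for $s>0$. So only the limit $s\to0$ needs attention. As $\Phi'''$ is odd, $s^{-1}\E\,\Phi'''(s,X_s)^2\to\Phi''''(0,0)^2$.

The function $w=-\Phi'''$ is nonnegative for $h\ge0$ and vanishes at $h=0$. It is not identically zero at any time, because $\Phi''$ is positive and integrable. It solves $\partial_sw+\frac12w''+\gamma\Phi'w'+3\gamma\Phi''w=0$. The strong maximum principle and Hopf's boundary lemma give $w'(0,0)>0$, as required.

(b) We have $\frac{\dd}{\dd s}\E\sigma_s=-\gamma(s)$, and $\sigma_0=1$ by (a). For $\beta<\infty$, \eqref{eq:top} gives the terminal value $\E\sigma_q=\beta(1-q)$.

For $\beta=\infty$ we must show that $\E\sigma_s\to0$ as $s\to1$. The drift of $X$ points away from the origin, so $|X|$ dominates a reflected Brownian motion. Hence $X_1\ne0$ almost surely. For $h>0$, convexity gives $\Phi'(s,h)\to1$. Monotonicity of $\Phi''$ then gives $\Phi''(s,h)\le\frac2h\big(1-\Phi'(s,h/2)\big)\to0$. So $\sigma_s\to0$ almost surely, and also in $L^1$ because $\E\sigma_s^2=1$.

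(c) It\^o's formula gives $\Phi(0,0)=\E\,\Phi(q,X_q)-\frac12\int_0^qs\gamma$. Together with (b), it also gives
\begin{equation}\label{eq:mX}
\E[m_qX_q]=\int_0^q(\chi+s\gamma)\,\dd s=2E_\beta-\beta(1-q).
\end{equation}
For $\beta=\infty$ we have $\Phi(1,X_1)=m_1X_1$, so the Parisi minimum equals $E_\infty$. For $\beta<\infty$, \eqref{eq:top} reads $\Phi(q,X_q)=m_qX_q+\beta^{-1}\mathsf h(m_q)+\frac\beta2(1-q)$. Substitution gives $F_\beta=\beta E_\beta+S_\beta$.

By convexity and (P1), the mean Gibbs energy per spin converges to $E_\beta$. So the entropy per spin converges to $S_\beta$, and $E_\beta\le E_\infty$. With $\log\mathcal Z\ge\beta\max H$, this gives $0\le F_\beta-\beta E_\infty\le S_\beta$. Finally $\beta(1-q)=\chi(q)\le1$. Thus $\E m_q^2\to1$ as $\beta\to\infty$, and $S_\beta\le\E\,\mathsf h(m_q)\to0$. \qed

\section{Properties of the field operator}\label{app:field}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
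For $\beta<\infty$ the norms $\|\cdot\|_*$ and $\|\cdot\|$ are equivalent and $\cV$ is bounded, so the claim is immediate.

Let $\beta=\infty$ and $v=f(\cV w)$. Suppose first that $e_w$ vanishes near $1$. Let $\mathsf D_s$ be the Malliavin derivative with respect to $B$. For $s<t$ we have $\mathsf D_sm_t=\sigma_t\exp(\int_s^t\gamma\sigma)\ge0$, and its conditional mean given $\cF_s$ is $\sigma_s$. Since $m_t=\int_0^t\sigma\,\dd B$, the duality formula gives
\[
e_v(s)=\E[\sigma_s\mathsf D_sv]=\E\Big[\sigma_sf'(\cV w)\Big(e_w(s)+\int_s^1\gamma(t)e_w(t)\,\mathsf D_sm_t\,\dd t\Big)\Big].
\]
With $\E\sigma_s=\chi(s)$ and $\E\sigma_s^2=1$, this yields~\eqref{eq:profile}. For general $w$, apply the bound to $w-\int_t^1e_w\,\dd m$ and let $t\to1$.

If $w_j\to w$ for $\|\cdot\|_*$, then $v_j=f(\cV w_j)\to v$ in $L^2$. So $e_{v_j}\to e_v$ in measure. By~\eqref{eq:profile}, these profiles are uniformly integrable for $\gamma\,\dd s$. Hence $\|v_j-v\|_*\to0$.
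\end{proof}

The Onsager term comes from the adjoint $Z^*$ of $Z$.

\begin{lemma}\label{lem:onsager}
Let $v=f(\cV w+ay)$ be as in~\eqref{eq:step}, with $\|w\|_*<\infty$. Put $b=\E f'(\cV w+ay)$ and $j=\ip v{x-m_q}$. Then
\begin{equation}\label{eq:onsager}
Zv+Z^*v+\beta j\,(x-m_q)=\cV v+bw .
\end{equation}
The same identity holds for $v=x$ and $v=y$, with $b=0$.
\end{lemma}

\begin{proof}
We must show that $Z^*v=bw+\int_0^q\gamma e_vm_t\dd t+\beta jm_q$. If $u\perp M$, then $Zu$ is independent of $(B,x,\zeta)$. Gaussian integration by parts gives $\ip v{Zu}=b\ip wu$, as required. It remains to test the identity against $m_s$.

Let $c(t)=\ip v{m_t}$, and suppose $\beta<\infty$. Integration by parts in $X_s$ under $\mathbb Q$ gives
\begin{align*}
\E[vX_s]&=b\ip w{m_s}+\beta s\,(c(q)+j)-\int_{[0,q]}(s\wedge t)\,c(t)\,\dd\gamma(t)\\
&=b\ip w{m_s}+\beta js+\int_0^q\gamma(t)(s\wedge t)e_v(t)\,\dd t+\int_0^s\gamma c .
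\end{align*}
Subtracting the last integral turns the left side into $\E[vB_s]=\ip{Z^*v}{m_s}$. This is the claim. The computation applies equally to $v=x$ and $v=y$.

For $\beta=\infty$ the same computation works, with $j=0$, when $e_w$ vanishes beyond a horizon $\qh\ge s$. The general case follows by truncation and Lemma~\ref{lem:profile}. For $v=x$, apply the identity to $m_t=\Phi'(t,\cV m_t)$, for which $b=\chi(t)$, and let $t\to1$. Finally, $y-x$ has zero profile and is orthogonal to the range of $Z$, which gives the case $v=y$.
\end{proof}

\section{Construction of the planted couplings}\label{app:planted}

We prove Proposition~\ref{prop:planted}. Bold letters denote vectors of $N$ i.i.d.\ copies of single-site variables.

\subsection{Gaussian conditioning}

We recall the argument of~\cite{Bolthausen,BM} in the form we need. Let $\xi_1,\dots,\xi_K$ be i.i.d.\ standard Gaussians, independent of a variable $\varpi$. Let $u_1,\dots,u_K$ be orthonormal in $L^2$, with $u_k$ a function of $(\varpi,\xi_1,\dots,\xi_{k-1})$. Let $W$ be a GOE matrix independent of $\bm\varpi$. Then the vectors $\bm\xi_k$ can be constructed so that
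\begin{equation}\label{eq:cond}
\Big\|W\bu_k-\bm\xi_k-\sum_{l<k}\ip{u_k}{\xi_l}\bu_l\Big\|_N\to0\quad\text{in probability}.
\end{equation}

To see this, let $\tilde\bu_k$ be the Gram--Schmidt vectors of the $\bu_k$, normalised by $\|\tilde\bu_k\|_N=1$ and completed arbitrarily in degenerate cases. Let $P_k$ project orthogonally to the first $k$ of them. Given the first $k-1$ steps, $P_{k-1}WP_{k-1}$ is still a GOE matrix on the range of $P_{k-1}$. So $P_kW\tilde\bu_k$ is a standard Gaussian vector in the range of $P_k$. Complete it with independent Gaussians in the $k$ missing directions, and call the result $\bm\xi_k$.

By the law of large numbers, $\|\tilde\bu_k-\bu_k\|_N\to0$. By the symmetry of $W$, the coefficient of $W\tilde\bu_k$ along $\tilde\bu_l$, for $l<k$, is $\tilde\bu_k\cdot\bm\xi_l/N$. It converges to $\ip{u_k}{\xi_l}$. The coefficient along $\tilde\bu_k$ is $O(N^{-1/2})$. This proves~\eqref{eq:cond}.

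\subsection{The planted law}

Let $h=q/n$. Take $u_1=1$ and, for $1\le k\le n$,
\[
\xi_k=\frac{B_{kh}-B_{(k-1)h}}{\sqrt h},\qquad u_{k+1}=\frac{m_{kh}-m_{(k-1)h}}{\sqrt h}.
\]
Let $\varpi$ consist of the Brownian bridges between grid points, a uniform variable used to draw $x$ given $m_q$, and $\zeta$. By (P3), the $u_k$ are orthonormal. The first $n$ steps of the construction are a form of incremental AMP~\cite{Montanari,AMS21}, and they determine $\bm m_q$. Define $\mathbf P^{(n)}$ as the law of $(J,\bx)$, where
\[
J=W+\frac\beta N\,\bm d\bm d^\top,\qquad \bm d=P_n(\bx-\bm m_q),
\]
and $J=W$ if $\beta=\infty$. The vector $\bx$ is uniform, and $\bm\zeta$ is independent of $(J,\bx)$. Also $\|\bm d-(\bx-\bm m_q)\|_N\to0$ in probability.

To prove (iii) for $\beta<\infty$, condition on the bridges and the first $n$ steps. Then $\bx$ is independent of $W$ and has independent entries with means $\bm m_q$. Given $\bx$, the matrix $J$ is obtained by shifting the Gaussian block $P_nWP_n$. The chain rule and data processing give
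\[
\KL(\mathbf P^{(n)}\|\mathbf R)\le N\big(\log2-\E\,\mathsf h(m_q)\big)+\frac{\beta^2}{4N}\E|\bm d|^4=N(\log2-S_\beta)+o(N).
\]

\subsection{Programs}

An element $v\in\cA$ is a linear combination of finitely many variables
\[
v_0=y,\qquad v_t=f_t(\cV w_t+a_ty),\qquad w_t=\sum_{s<t}a_{ts}v_s .
\]
Continue the conditioning as follows. Let $\xi_{n+1}$ be an extra independent Gaussian. Append to the $u_k$ the Gram--Schmidt basis of the components of $x,w_1,w_2,\dots$ orthogonal to $M$, with $\xi_k=Zu_k$. These variables are odd under the simultaneous sign change of $B$, $x$ and $(g_i)$, so they are orthogonal to $u_1$. Each is a function of $\varpi$ and the earlier $\xi_l$. These further steps only reveal more of $W$, and do not change $\mathbf P^{(n)}$.

Let $w$ be one of $x,w_1,w_2,\dots$. As $n\to\infty$, the following limits hold in $L^2$:
\[
\sum_k\ip w{u_k}u_k\to w,\qquad \sum_k\ip w{u_k}\xi_k\to Zw,\qquad \sum_k\ip w{\xi_k}u_k\to Z^*w .
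\]
For the terms with $k\le n+1$, this is the convergence of step approximations in $L^2[0,q]$, combined with the continuity of the shift by $h$. The later terms give exactly the parts associated with $M^\perp$. For the third sum this uses that $w$ is independent of $Zu$ whenever $u$ is orthogonal to $M$ and to the appended $u_k$.

Now use~\eqref{eq:cond} and the bound $\|W\|_{\rm op}\le3$, which holds with high probability. The vector $J\bm w$ is then within $o(1)$, for $\|\cdot\|_N$, of the i.i.d.\ copies of
\[
Zw+Z^*w+\beta\ip w{x-m_q}(x-m_q).
\]
For $w=w_t$, Lemma~\ref{lem:onsager} identifies this variable as $\cV w_t+\sum_{1\le s<t}a_{ts}b_sw_s$, where $b_s=\E f_s'(\cV w_s+a_sy)$. Define $\alg_v$ by
\[
\bm w^t=\sum_{s<t}a_{ts}\bv^s,\qquad \bv^t=f_t\Big(J\bm w^t-\sum_{1\le s<t}a_{ts}b_s\bm w^s+a_t\by\Big),
\]
and let its output be the linear combination that defines $v$. By induction and the Lipschitz property, $\bv^t$ is within $o(1)$ of the i.i.d.\ copies of $v_t$. The law of large numbers gives (i).

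Taking $w=x$ instead, and using~\eqref{eq:mX}, we get
\[
N^{-1}\E H(\bx)\to\tfrac12\ip x{\cV x}=\tfrac12\big(\E[m_qX_q]+\beta(1-q)\big)=E_\beta .
\]
This is (ii). \qed

\end{document}
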